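# When does latent optimal transport split mass between its anchors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent optimal transport (LOT) routes mass from a source to a target through two learned sets of anchors. Its middle plan may divide the mass of one anchor among several others, which a factored coupling cannot do. Here, we ask when an optimal solution uses this freedom. Suppose that both sides have $k$ anchors and that the middle cost has weight $\lambda$. We show that for $\lambda>1+\sqrt2$ every optimal middle plan is one-to-one, for all data, all dimensions and all $k$, and that this constant is best possible. Below the threshold we find the exact worst-case price of forbidding splits, which is $4/3$ when the three costs are weighted equally. Both results come from rounding the middle plan along a random spanning forest, and the threshold extends to an exact criterion for Mahalanobis costs. With unequal numbers of anchors, we show that the middle plan becomes many-to-one beyond a second universal threshold, which lies between $2+\sqrt6$ and $500$.

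## 1 Introduction

Low-rank optimal transport (OT) regularizes a transport plan by sending all mass through a few intermediate points. In a factored coupling (Forrow et al., 2019), each of these points joins one source cluster to one target cluster of the same mass. Lin, Azabou and Dyer (2021) proposed latent optimal transport (LOT), in which the source and the target have their own anchors and a third plan connects the two sets. Cluster masses then need not agree, and the middle plan can describe clusters that split or merge.

Lin et al. observed that LOT interpolates between two known problems as the weight $\lambda$ of the middle cost varies. It tends to two separate k-means problems as $\lambda\to0$, and to a factored coupling as $\lambda\to\infty$. One might expect some splitting to survive at every finite $\lambda$. The middle cost is only a quadratic penalty, anchors can be arbitrarily close together, and a one-to-one plan requires the learned masses on the two sides to agree exactly.

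In this work, we show that splitting stops at a small value of $\lambda$ that does not depend on the data.

We make three contributions. (i) We give a rounding algorithm that turns any LOT solution into a factored coupling (Section 3). (ii) For equal numbers of anchors, we use it to characterize the Mahalanobis costs under which splitting never helps. For Euclidean costs we also compute the largest possible benefit of splitting at every $\lambda$ (Section 5). (iii) For unequal numbers of anchors, we prove that a large universal weight forces one set of clusters to refine the other (Section 5), and that the weight needed is strictly larger than in the equal case (Section 6).

## 2 Background

**Latent optimal transport:** Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments. Let $\mathbf M_x,\mathbf M_z,\mathbf M_y$ be positive definite, and write $|w|^2_{\mathbf M}=w^\top\mathbf Mw$. A *configuration* is a random tuple $\mathcal Z=(X,A,B,Y)$ in which $X\sim\mu$, $Y\sim\nu$, the source anchor $A$ takes at most $k_x$ values, and the target anchor $B$ takes at most $k_y$ values. Its cost is

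$$
\mathrm{cost}(\mathcal Z)=\mathbb E\left[|X-A|_{\mathbf M_x}^2+|A-B|_{\mathbf M_z}^2+|B-Y|_{\mathbf M_y}^2\right].
$$

We write $\mathrm{OT}^L_{k_x,k_y}(\mu,\nu)$ for the infimum. Since three consecutive plans can always be glued, this is Definition 1 of Lin et al. (2021) with squared Mahalanobis costs. The *middle plan* is the law of $(A,B)$. The *isotropic case* is $\mathbf M_x=\mathbf M_y=\mathbf I$, $\mathbf M_z=\lambda\mathbf I$, and $\lambda=1$ is the variant they call LOT-L2.

**Factored couplings:** Let $\mathrm{OT}^F_k(\mu,\nu)$ be the infimum of the same cost when the *pair* $(A,B)$ takes at most $k$ values. By perturbing coincident anchors, this is also the infimum over one-to-one middle plans. Clearly $\mathrm{OT}^L_{k,k}\le \mathrm{OT}^F_k$. In the isotropic case, optimizing the anchors gives

$$
\mathrm{OT}^F_k=\inf\sum_{l=1}^k w_l\Big(\operatorname{Var}\mu_l+\operatorname{Var}\nu_l+\frac{\lambda}{1+2\lambda}\,\big|\mathrm{mean}(\mu_l)-\mathrm{mean}(\nu_l)\big|^2\Big),
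$$

where the infimum is over mixtures $\mu=\sum_l w_l\mu_l$ and $\nu=\sum_l w_l\nu_l$. With $1/2$ in place of $\lambda/(1+2\lambda)$, this is the objective of Forrow et al. (2019, Proposition 4.3).

**Random spanning forests:** Consider a finite graph with vertex masses $p_i>0$, symmetric edge weights $\omega_{ii'}\ge0$ and weighted Laplacian $\mathbf L$. Draw a rooted spanning forest with probability proportional to the product of its edge weights and its root masses. This can be done with Wilson's algorithm (Wilson, 1996). Let $\Pi$ be the operator that replaces a function on the vertices by its $p$-weighted average on each tree. The only external result that we use is the following.

**Lemma 1** (Pilavcı et al., 2021, Proposition 2). *We have $\mathbb E\,\Pi=(\operatorname{diag}(p)+\mathbf L)^{-1}\operatorname{diag}(p)$.*

## 3 Forest Rounding

### 3.1 Motivation

Take the isotropic case and put $\theta=\lambda/(1+\lambda)$. Suppose that the source has a small outlying cluster. A source anchor devoted to it cannot move all the way out, because it is tied to a target anchor that serves the bulk of the data. If a target anchor is devoted to the cluster as well, the two move together, and the saving is multiplied by $1/(1-\theta^2)$.

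Now suppose that the target also has an outlying cluster, equally costly but of very different mass. We can spend one anchor on each cluster, or both anchors on one of them. The second choice wins when $1/(1-\theta^2)>2$, that is, when $\lambda>1+\sqrt2$. We will show that no other data set pushes this threshold higher.

### 3.2 Problem formulation

Let $a_i$ and $b_j$ be the distinct values of $A$ and $B$, and write $A=a_I$, $B=b_J$. Put

$$
w_{ij}=\mathbb P(I=i,J=j),\qquad p_i=\sum_jw_{ij}>0,\qquad q_j=\sum_iw_{ij}>0 .
$$

Let $\mathbf N_x=\mathbf M_x+\mathbf M_z$ and $\mathbf N_y=\mathbf M_y+\mathbf M_z$.

**Definition 1.** *The splitting of a configuration is*

$$
\mathrm{split}(\mathcal Z)=\mathbb E\big|A-\mathbb E[A\mid B]\big|^2_{\mathbf N_x}+\mathbb E\big|B-\mathbb E[B\mid A]\big|^2_{\mathbf N_y}.
$$

The splitting vanishes exactly when the middle plan is one-to-one.

### 3.3 Normalizing the ground metric

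Take a singular value decomposition

$$
\mathbf N_x^{-1/2}\mathbf M_z\mathbf N_y^{-1/2}=\mathbf U\Theta\mathbf V^\top,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_d).
$$

We call $\theta=\min_r\theta_r$ the *stiffness* of the cost. The matrix on the left is the product of $\mathbf N_x^{-1/2}\mathbf M_z^{1/2}$ and $\mathbf M_z^{1/2}\mathbf N_y^{-1/2}$. This shows that $0<\theta_r<1$, and that $\theta\ge\lambda/(1+\lambda)$ whenever $\mathbf M_z\succeq\lambda\mathbf M_x$ and $\mathbf M_z\succeq\lambda\mathbf M_y$. In the isotropic case every $\theta_r$ equals $\lambda/(1+\lambda)$.

The *normalized coordinates* of $(x,a,b,y)$ are

$$
\big(\mathbf U^\top\mathbf N_x^{-1/2}\mathbf M_xx,\ \ \mathbf U^\top\mathbf N_x^{1/2}a,\ \ \mathbf V^\top\mathbf N_y^{1/2}b,\ \ \mathbf V^\top\mathbf N_y^{-1/2}\mathbf M_yy\big).
$$

Expanding the squares, the cost equals the constant $\int|x|^2_{\mathbf M_x}d\mu+\int|y|^2_{\mathbf M_y}d\nu$ minus the *gain* $\mathbb E\,G(X,A,B,Y)$, where in normalized coordinates

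$$
\begin{aligned}
G(x,a,b,y)&=2\langle x,a\rangle+2\langle a,\Theta b\rangle+2\langle b,y\rangle-|a|^2-|b|^2\\
&=2\langle x,a\rangle-|a|^2+|y+\Theta a|^2-|b-y-\Theta a|^2 .
\end{aligned}\tag{1}
$$

### 3.4 Algorithm

The algorithm keeps the clusters on one side and groups them at random. Clusters in the same group pool their destinations and share them in proportion to their masses.

> **Algorithm 1: Forest rounding**
>
> **Input:** a configuration with $k_x=k_y=k$, and a parameter $\tau\in[0,1/2]$.
>
> 1. With probability $1/2$, exchange the roles of source and target in the steps below.
> 2. Draw a random spanning forest on the source anchors, with masses $p_i$ and weights $\omega_{ii'}=\frac{\tau}{1-\tau}\sum_j w_{ij}w_{i'j}/q_j$.
> 3. For each $i$, let $C$ be its tree. Set $\mu_i=\mathrm{law}(X\mid I=i)$ and $\nu_i=\sum_j\mathbb P(J=j\mid I\in C)\,\mathrm{law}(Y\mid J=j)$.
> 4. With weight $p_i$, send $\mu_i$ to $\nu_i$ through its own optimally placed pair of anchors.
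>
> **Return:** the resulting configuration.

Since $\sum_ip_i\mu_i=\mu$ and $\sum_ip_i\nu_i=\nu$, the output is feasible for $\mathrm{OT}^F_k$. In step 2, Wilson's algorithm starts at most $k$ walks, each killed with probability $1-\tau$ per step. It therefore takes at most $2k$ steps on average.

## 4 Related Work

**Relationship to factored couplings:** The closest earlier statement is the description of the limit $\lambda\to\infty$ by Lin et al. (2021, Section 4). Halmos et al. (2024) use the same three-factor form for the low-rank problem of Scetbon et al. (2021), and note that it parametrizes the same plans as a diagonal middle factor. Their objective depends only on the product of the factors. The LOT objective charges each factor separately, so that observation does not compare $\mathrm{OT}^L$ with $\mathrm{OT}^F$. We know of no earlier result that rules out splitting at a finite $\lambda$.

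**Relationship to OT-based clustering:** Schmidt et al. (2026) obtain constant-factor approximations for low-rank OT by carrying a clustering across an optimal plan and keeping the better of the two directions. The case $\tau=0$ of Algorithm 1 makes a similar two-sided comparison for a different objective. Pooling along a forest is what makes our rounding lossless. Multilevel Wasserstein means (Ho et al., 2017), with two groups and one global cluster, is isotropic LOT with $\lambda=1/4$.

**Sparsity of discrete plans:** For fixed anchor masses, some optimal middle plan has at most $k_x+k_y-1$ nonzero entries (Peyré and Cuturi, 2019), and generic masses force splitting. Our results rely on the masses being learned.

**Averaging over forests:** Lemma 1 builds on the matrix-forest theorem (Chebotarev and Shamis, 1997) and on Avena and Gaudillière (2018). Pilavcı et al. (2021) use it to estimate Tikhonov smoothers on graphs, and they compute the variance of that estimator. In our setting this variance is useful, because more dispersed cluster means give a lower cost.

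## 5 Theoretical Analysis

Proofs are given in Appendix A.

**A sharp threshold for splitting:** Our main inequality says that, for a stiff enough cost, rounding saves an amount proportional to the splitting that it removes.

**Proposition 1.** *Suppose $\theta\ge1/\sqrt2$. For every configuration $\mathcal Z$ with $k_x=k_y=k$, the output $\mathcal Z'$ of Algorithm 1 with $\tau=1/2$ satisfies*

$$
\mathbb E\,\mathrm{cost}(\mathcal Z')\le \mathrm{cost}(\mathcal Z)-\frac{2\theta^2-1}{6}\,\mathrm{split}(\mathcal Z).
$$

**Corollary 1.** *The identity $\mathrm{OT}^L_{k,k}(\mu,\nu)=\mathrm{OT}^F_k(\mu,\nu)$ holds for all $\mu,\nu,k$ if and only if $\theta\ge1/\sqrt2$, or equivalently*

$$
2\,\mathbf M_z(\mathbf M_y+\mathbf M_z)^{-1}\mathbf M_z\succeq\mathbf M_x+\mathbf M_z .
$$

*In the isotropic case this condition is $\lambda\ge1+\sqrt2$. If $\theta>1/\sqrt2$, then every minimizer with $k_x=k_y$ has a one-to-one middle plan.*

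Above the threshold, the optimal source and target clusters therefore have identical masses, however different $\mu$ and $\nu$ are. Proposition 1 does not assume optimality, so it also covers the entropic objective used in practice.

**Corollary 2.** *Suppose that $\theta>1/\sqrt2$, that $k_x=k_y=k$, and that $\mu,\nu$ are finitely supported. If $\mathcal Z$ minimizes the cost minus $\varepsilon$ times the sum of the Shannon entropies of its three plans, then*

$$
\mathrm{split}(\mathcal Z)\le\frac{24\,\varepsilon\log k}{2\theta^2-1}.
$$

**The value of splitting below the threshold:** By tuning $\tau$, we obtain the exact worst-case ratio for every weight.

**Proposition 2.** *In the isotropic case, the supremum of $\mathrm{OT}^F_k/\mathrm{OT}^L_{k,k}$ over all $d$, all $k$ and all $\mu\ne\nu$ is*

$$
\rho(\lambda)=\begin{cases}
1/\lambda, & 0<\lambda\le\frac{\sqrt{17}-1}{8},\\[4pt]
\dfrac{(4\lambda^2+3\lambda+1)^2}{8\lambda^2(1+\lambda)(1+2\lambda)}, & \frac{\sqrt{17}-1}{8}\le\lambda\le1,\\[10pt]
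\dfrac{(1+\lambda)(1+3\lambda)}{2\lambda(1+2\lambda)}, & 1\le\lambda\le1+\sqrt2,\\[10pt]
1, & \lambda\ge1+\sqrt2 .
\end{cases}
$$

*With a choice of $\tau$ depending only on $\lambda$, Algorithm 1 satisfies $\mathbb E\,\mathrm{cost}(\mathcal Z')\le\rho(\lambda)\,\mathrm{cost}(\mathcal Z)$. The supremum is already approached for $d=1$ and $k=2$.*

In particular, for LOT-L2 we have $\mathrm{OT}^L_{k,k}\le\mathrm{OT}^F_k\le\frac43\mathrm{OT}^L_{k,k}$, and $4/3$ cannot be improved.

**Unequal numbers of anchors:** When $k_x<k_y$ and all anchors are used, some source anchor must split. The natural analogue of a one-to-one plan is then a *nested* plan, in which each target anchor receives all of its mass from one source anchor.

**Proposition 3.** *Suppose $\theta\ge0.998$, which holds if $\mathbf M_z\succeq500\,\mathbf M_x$ and $\mathbf M_z\succeq500\,\mathbf M_y$. Then for all $\mu,\nu$ and all $k_x\le k_y$, every minimizer has a nested middle plan.*

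**Proposition 4.** *In the isotropic case, for every $\lambda<2+\sqrt6$ there are a dimension $d$, finitely supported $\mu,\nu$, and $k_y>k_x=2$ such that no minimizer has a nested middle plan.*

## 6 Examples

We now describe the data behind the lower bounds. Both examples are written in normalized coordinates and are verified in Appendices A.3 and A.7.

**E1) Two rare clusters:** Work on a coordinate axis with $\theta_r=\theta$, and fix $c,s\in(0,1)$. Let $X$ equal $1/(c\sqrt s)$ with probability $c^2s$ and $0$ otherwise. Let $Y$ equal $1/\sqrt s$ with probability $s$ and $0$ otherwise. For $k=2$,

$$
\text{best gain}\ \ge\ \frac{2}{1-\theta c},\qquad
\text{best factored gain}\ \le\ \frac{1+c^2+2\theta c}{1-\theta^2}+\frac{4s}{1-\theta}.\tag{2}
$$

As $c,s\to0$, the two bounds tend to $2$ and $1/(1-\theta^2)$, as in Section 3.1.

**E2) An odd number of clusters shared by two anchors:** Take the isotropic case and put $u=\theta^2$. Let $l$ be odd and let $e_0,\dots,e_l$ be orthonormal. Let $X=\pm\frac12\sqrt{1-u}\,e_0$ with equal probabilities, let $Y$ be uniform on $\{e_1,\dots,e_l\}$, and set $k_x=2$, $k_y=l$. A nested plan cannot preserve the clusters on both sides. As $l\to\infty$,

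$$
\begin{aligned}
\text{best nested gain}&\le\frac54+\frac1l\Big(\frac{2u}{1-u}-\frac12\Big)+O(l^{-2}),\\
\text{best gain}&\ge\frac54+\frac1l\Big(\frac{2u}{1-u}-\frac{u}{4(1-u)}\Big)+O(l^{-2}).
\end{aligned}\tag{3}
$$

## 7 Discussion

We have shown that LOT with equal numbers of anchors becomes a factored-coupling problem at $\lambda=1+\sqrt2$, and we have computed the largest gap between the two problems below that weight. A user who wants the middle plan to reveal splitting clusters should stay below the threshold or use unequal numbers of anchors. Above the threshold and with equal numbers, any splitting in a computed solution certifies that its unregularized cost can be lowered. These statements concern the objective, and we make no claim about downstream accuracy.

For unequal numbers of anchors, we have proved that a universal threshold exists but have not found its value. We did not optimize the constant $500$, and closing the gap to $2+\sqrt6$ remains open.

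# Appendix

## A Detailed proofs

We use normalized coordinates throughout. In them, both norms in Definition 1 are Euclidean. Write $x_i=\mathbb E[X\mid I=i]$ and $y_j=\mathbb E[Y\mid J=j]$.

### A.1 A spectral formula for the gain

Since $\Theta$ is diagonal, the gain and the splitting are sums over coordinates. Fix a coordinate $r$ and put $\vartheta=\theta_r$. In this subsection, $x,a\in\ell^2(p)$ and $y,b\in\ell^2(q)$ denote the $r$-th coordinates of $(x_i),(a_i)$ and $(y_j),(b_j)$.

Define $T:\ell^2(q)\to\ell^2(p)$ by $(Tg)_i=\sum_jw_{ij}g_j/p_i$. Both $T$ and its adjoint $T^*$ are conditional expectations. Hence

$$
S=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}
$$

is self-adjoint on $\ell^2(p)\oplus\ell^2(q)$, with spectrum in $[-1,1]$. For $c\in[-1,1]$, let

$$
F(c)=\frac1{1-\vartheta c},\qquad
R_\tau(c)=\frac1{2(1-\vartheta^2)}\left(1+\frac{(1-\tau)(c^2+2\vartheta c)}{1-\tau c^2}\right).
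$$

**Lemma 2.** *Put $v=(x,y)$, $z=(a,b)$ and $z^*=F(S)v$. Coordinate $r$ contributes:*

1. *$\langle v,F(S)v\rangle-\langle z-z^*,(\mathbf I-\vartheta S)(z-z^*)\rangle$ to the gain of $\mathcal Z$;*
2. *$\langle z,(\mathbf I-S^2)z\rangle$ to $\mathrm{split}(\mathcal Z)$;*
3. *$\langle v,R_\tau(S)v\rangle$ to the expected gain of the output of Algorithm 1.*

*Proof.* By (1), the contribution to the gain is $2\langle v,z\rangle-\langle z,(\mathbf I-\vartheta S)z\rangle$. Completing the square gives the first claim. The contribution to the splitting is $\|a\|^2-\|T^*a\|^2+\|b\|^2-\|Tb\|^2$, which gives the second.

For the third claim, an optimally placed pair of anchors that serves a source mean $m$ and a target mean $n$ has gain per unit mass

$$
\max_{\alpha,\beta\in\mathbb R}\big(2m\alpha+2\vartheta\alpha\beta+2\beta n-\alpha^2-\beta^2\big)=\frac{m^2+n^2+2\vartheta mn}{1-\vartheta^2}.\tag{4}
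$$

Suppose that the roles are not exchanged in step 1. The means of $\mu_i$ and $\nu_i$ are $x_i$ and $(\Pi Ty)_i$. Since $\Pi$ is an orthogonal projection in $\ell^2(p)$, the output has gain

$$
\frac{\|x\|^2+\langle Ty,\Pi Ty\rangle+2\vartheta\langle x,\Pi Ty\rangle}{1-\vartheta^2}.
$$

This expression is affine in $\Pi$. The Laplacian in step 2 is $\frac\tau{1-\tau}\operatorname{diag}(p)(\mathbf I-TT^*)$, so Lemma 1 gives

$$
\mathbb E\,\Pi=\phi(TT^*),\qquad \phi(t)=\frac{1-\tau}{1-\tau t}.
$$

When the roles are exchanged, $x$ and $y$ are swapped, and so are $T$ and $T^*$. The average of the two cases is

$$
\frac{\|v\|^2+\langle v,S^2\phi(S^2)v\rangle+2\vartheta\langle v,S\phi(S^2)v\rangle}{2(1-\vartheta^2)}=\langle v,R_\tau(S)v\rangle.\qquad\square
$$

The operator $S$ is also a contraction in the maximum norm, so $\|z^*\|_\infty\le\|v\|_\infty/(1-\vartheta)$. For finitely supported data, the anchors can thus be confined to a compact set, and minimizers exist.

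### A.2 Proof of Proposition 1

Put $\kappa=2\theta^2-1\in[0,1)$ and fix a coordinate, so that $\vartheta\ge\theta$. For $\tau=1/2$,

$$
R_{1/2}(c)=\frac{1+\vartheta c}{(1-\vartheta^2)(2-c^2)},
$$

and therefore

$$
R_{1/2}(c)-F(c)=\frac{(2\vartheta^2-1)(1-c^2)}{(1-\vartheta^2)(2-c^2)(1-\vartheta c)} .\tag{5}
$$

On $[-1,1]$ we have $1-\vartheta c\ge1-\vartheta$ and $1-\vartheta c\ge1-|c|\ge(1-c^2)/2$. These give

$$
(1-\vartheta c)^2\big(R_{1/2}(c)-F(c)\big)\ge\frac\kappa4(1-c^2),\qquad 1-\vartheta c\ge\frac\kappa2(1-c^2).
$$

Let $N(z)=\langle z,(\mathbf I-S^2)z\rangle^{1/2}$, which is a seminorm. Since $v=(\mathbf I-\vartheta S)z^*$, Lemma 2 shows that the expected increase of the gain in this coordinate is at least

$$
\frac\kappa4N(z^*)^2+\frac\kappa2N(z-z^*)^2\ \ge\ \frac\kappa6\big(N(z^*)+N(z-z^*)\big)^2\ \ge\ \frac\kappa6N(z)^2 .
$$

The first step is the Cauchy–Schwarz inequality. Summing over coordinates proves the proposition. $\square$

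### A.3 Verification of Example E1

Couple $X$ and $Y$ so that $\{X\ne0\}\subset\{Y\ne0\}$. Then $\mathbb EX^2=\mathbb EY^2=1$ and $\mathbb E[XY]=c$. The anchors $A=X/(1-\theta c)$ and $B=Y/(1-\theta c)$ have gain $2/(1-\theta c)$.

A factored configuration with $k=2$ divides the probability space into at most two events on which $(A,B)$ is constant. For such an event $D$, of probability $w>0$, put $\xi=\mathbb E[X\mathbf 1_D]/\sqrt w$ and $\eta=\mathbb E[Y\mathbf 1_D]/\sqrt w$. By (4), $D$ contributes at most $(\xi^2+\eta^2+2\theta\xi\eta)/(1-\theta^2)$ to the gain. Moreover,

$$
0\le\xi\le\min\Big\{\sqrt{\tfrac{w}{c^2s}},\sqrt{\tfrac{c^2s}{w}}\Big\},\qquad
0\le\eta\le\min\Big\{\sqrt{\tfrac ws},\sqrt{\tfrac sw}\Big\}.
$$

One of the events has $w\ge1/2$. There $\xi^2,\eta^2\le2s$, so it contributes at most $4s/(1-\theta)$. For the other event, $\xi,\eta\le1$ and $\xi\eta\le c$. Hence $\xi^2+\eta^2\le1+\xi^2\eta^2\le1+c^2$. This proves (2). $\square$

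### A.4 Proofs of Corollaries 1 and 2

If $\theta\ge1/\sqrt2$, Proposition 1 shows that every configuration with $k_x=k_y=k$ satisfies

$$
\mathrm{cost}(\mathcal Z)\ge\mathrm{OT}^F_k+\frac{2\theta^2-1}{6}\,\mathrm{split}(\mathcal Z).\tag{6}
$$

Thus $\mathrm{OT}^L_{k,k}=\mathrm{OT}^F_k$, and minimizers have zero splitting when $\theta>1/\sqrt2$. If $\theta<1/\sqrt2$, then $1/(1-\theta^2)<2$, so (2) gives $\mathrm{OT}^L_{2,2}<\mathrm{OT}^F_2$ for small $c$ and $s$. The matrix form of the condition follows because $\theta^2$ is the smallest eigenvalue of $\mathbf N_x^{-1/2}\mathbf M_z\mathbf N_y^{-1}\mathbf M_z\mathbf N_x^{-1/2}$. This proves Corollary 1.

For Corollary 2, let $H$ denote entropy. The three plans have entropies in the intervals $[H(\mu),H(\mu)+\log k]$, $[0,2\log k]$ and $[H(\nu),H(\nu)+\log k]$. A regularized minimizer therefore has cost at most $\mathrm{OT}^L_{k,k}+4\varepsilon\log k$. Now apply (6). $\square$

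### A.5 Proof of Proposition 2

Proposition 1 covers $\lambda\ge1+\sqrt2$, so assume $\theta\le1/\sqrt2$. In normalized coordinates, the isotropic cost satisfies

$$
(1-\theta)\,\mathrm{cost}=\mathbb E|X|^2+\mathbb E|Y|^2-(1-\theta)\,\mathrm{gain}.\tag{7}
$$

In each coordinate, the second moments add up to $V+\|v\|^2$, where $V\ge0$ by Jensen's inequality. By Lemma 2, that coordinate contributes at least $V+\langle v,f(S)v\rangle$ to (7) for the input. It contributes exactly $V+\langle v,g_\tau(S)v\rangle$ in expectation for the output. Here

$$
\begin{aligned}
f(c)&=1-(1-\theta)F(c)=\frac{\theta(1-c)}{1-\theta c},\\
g_\tau(c)&=1-(1-\theta)R_\tau(c)=\frac1{2(1+\theta)}\left(1+2\theta-\frac{(1-\tau)(c^2+2\theta c)}{1-\tau c^2}\right).
\end{aligned}
$$

For $\tau=0$ we have $g_0=hf$, where

$$
h(c)=\frac{(1+2\theta+c)(1-\theta c)}{2\theta(1+\theta)}.
$$

This is a concave quadratic with vertex $c^*=(1-2\theta)(1+\theta)/(2\theta)$. Let $\rho=\max_{[0,1]}h$. We have $c^*\ge1$ exactly when $4\lambda^2+\lambda\le1$, and $c^*\le0$ exactly when $\lambda\ge1$. Also,

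$$
h(1)=\frac{1-\theta}{\theta},\qquad h(c^*)=\frac{(1+\theta+2\theta^2)^2}{8\theta^2(1+\theta)},\qquad h(0)=\frac{1+2\theta}{2\theta(1+\theta)} .
$$

Substituting $\theta=\lambda/(1+\lambda)$ shows that $\rho=\rho(\lambda)$. Since $2\theta^2\le1$, we have $\rho\ge h(0)\ge1$.

*Upper bound.* It suffices to find $\tau$ such that $g_\tau\le\rho f$ on $[-1,1]$.

If $\lambda\le1$, then $c^*\ge0$. Hence $h\le\rho$ on all of $[-1,1]$, and $\tau=0$ works.

If $1\le\lambda\le1+\sqrt2$, then $\rho=h(0)$. Choose

$$
\tau=\frac{(2\theta-1)(1+\theta)}{2\theta}\in[0,\tfrac12],\qquad\text{so that}\qquad 1-\tau=\frac{(1+2\theta)(1-\theta)}{2\theta}.
$$

Then

$$
\rho f(c)-g_\tau(c)=\frac{(1-\tau)\,c}{2(1+\theta)}\left(\frac{c+2\theta}{1-\tau c^2}-\frac{2\theta}{1-\theta c}\right)
=\frac{(1-\tau)(1-2\theta^2)\,c^2(1-c)}{2(1+\theta)(1-\tau c^2)(1-\theta c)}\ge0 .
$$

*Lower bound.* For Example E1, (2) and (7) give $(1-\theta)\mathrm{OT}^L_{2,2}\le2f(c)$ and $(1-\theta)\mathrm{OT}^F_2\ge2g_0(c)-4s$. Letting $s\to0$ shows that the supremum is at least $h(c)$ for every $c\in(0,1)$. It is therefore at least $\rho$. $\square$

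### A.6 Proof of Proposition 3

We will show that splitting in both directions lets us free one anchor on each side cheaply and then reuse them for a larger saving. Fix a minimizer and put $u=\theta^2\ge0.996$.

**Step 1: Reductions.** We may assume that $X=x_I$ and $Y=y_J$. This replacement preserves the gain. It also preserves optimality: a configuration $(X',A',B',Y')$ for the new marginals lifts to one for the old marginals with the same gain. To lift it, draw the source point from $\mathrm{law}(X\mid x_I=X')$, whose mean is $X'$, and draw the target point likewise. We take the probability space to be generated by $(I,J)$ and an independent uniform variable $U$.

Write $\mathbb E_j$, $\operatorname{Var}_j$ and $\operatorname{Cov}_j$ for moments conditional on $J=j$, with variances and covariances summed over coordinates. Put $\bar a_j=\mathbb E_jA$. Optimality has two immediate consequences.

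- **(O1)** The anchors are stationary: $a_i=x_i+\Theta\,\mathbb E[B\mid I=i]$ and $b_j=y_j+\Theta\bar a_j$.
- **(O2)** Almost surely, $G(X,A,B,Y)\ge G(X,a_i,b_j,Y)$ for all $i,j$. Otherwise we could reroute some mass through existing anchors and increase the gain.

Suppose that $B$ is a function of $A$. Then $y_J+\Theta A$ takes at most $k_x\le k_y$ values. By (1) and (O1), using it in place of $B$ increases the gain by $\mathbb E|\Theta(A-\bar a_J)|^2$. Hence $A=\bar a_J$, and the plan is nested.

It therefore suffices to prove, for arbitrary $k_x$ and $k_y$, that one of $A,B$ is a function of the other. We may assume that both take at least two values. The claim is symmetric in source and target, so we may also assume that

$$
\min_{j\ne j'}q_j|b_j-b_{j'}|^2\ \le\ \min_{i\ne i'}p_i|a_i-a_{i'}|^2.\tag{8}
$$

Under (8), we show that $\operatorname{Var}_jA=0$ for every $j$.

**Step 2: Bounding the conditional variances.** Let

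$$
t=\max_{i,i'}\Big(|x_i-x_{i'}|^2-\tfrac16|a_i-a_{i'}|^2\Big)\ge0.\tag{9}
$$

Fix $j$. For any $i$, we can replace $(A,B)$ on $\{J=j\}$ by $(a_i,\,y_j+\Theta a_i)$ without using more anchors. Average the resulting change of gain over $i$ with weights $w_{ij}/q_j$. By (1) and (O1), this average is

$$
q_j\big(\mathbb E_j|\Theta(A-\bar a_j)|^2-2\operatorname{Cov}_j(X,A)\big).
$$

It cannot be positive, so $u\operatorname{Var}_jA\le2\operatorname{Cov}_j(X,A)$. The Cauchy–Schwarz inequality gives $\operatorname{Var}_jA\le4u^{-2}\operatorname{Var}_jX\le\frac92\operatorname{Var}_jX$.

Applying (9) to two independent copies of $I$ given $J=j$ gives $\operatorname{Var}_jX\le\frac t2+\frac16\operatorname{Var}_jA$. Together these yield

$$
\operatorname{Var}_jA\le9t .\tag{10}
$$

It remains to prove that $t=0$. Suppose that $t>0$. Label a maximizing pair in (9) as $1,2$, with $p_1\le p_2$. Put $\xi=x_1-x_2$ and $\alpha=a_1-a_2$, so that

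$$
|\xi|^2=t+\tfrac16|\alpha|^2>0.\tag{11}
$$

**Step 3: Freeing two anchors.** Let $(j_1,j_2)$ attain the left side of (8), and put $\beta=b_{j_1}-b_{j_2}$. Then $q_{j_1}\le q_{j_2}$ and $q_{j_1}|\beta|^2\le p_1|\alpha|^2$. Merge $a_1$ into $a_2$ and $b_{j_1}$ into $b_{j_2}$, and let $\ell$ be the resulting loss:

$$
\hat A=A-\alpha\mathbf 1_{I=1},\qquad \hat B=B-\beta\mathbf 1_{J=j_1},\qquad \ell=G(X,A,B,Y)-G(X,\hat A,\hat B,Y).
$$

By (O2), $\ell\ge0$ almost surely. By (O1), the terms of $\ell$ that are linear in $\alpha$ and $\beta$ have mean zero. Thus

$$
\mathbb E\,\ell=p_1|\alpha|^2+q_{j_1}|\beta|^2-2w_{1j_1}\langle\alpha,\Theta\beta\rangle\le4p_1|\alpha|^2.\tag{12}
$$

**Step 4: Choosing the mass that will use them.** List the indices $j$ with $w_{1j}>0$. Their masses $q_j$ sum to at least $p_1$. If both $j_1$ and $j_2$ are listed, delete $j_1$. The remaining masses sum to at least $p_1/2$. Order the list so that its member of $\{j_1,j_2\}$, if there is one, comes last.

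Collect the events $\{J=j\}$ in this order until their total probability reaches $p_1/2$, and use $U$ to trim the last event collected. This gives

$$
D=\{J\in\mathcal J\}\cup\{J=j^*,\,U\le\gamma\},\qquad \mathbb P(D)=p_1/2,
$$

where $\gamma\in(0,1]$ and $\mathcal J$ contains none of $j_1,j_2,j^*$. On $D$ we have $w_{1J}>0$. Given $J$, the event $D$ is independent of $I$.

**Step 5: Two competitors.** Put $\zeta=\xi/(2(1-u))$, $a_1'=a_1+\zeta$ and $a_2'=a_1-\zeta$. For each $\sigma\in\{1,2\}$, define a configuration as follows.

- Keep $Y$.
- Off $D$, use the anchors $(\hat A,\hat B)$. On $D$, use $(a'_\sigma,\;Y+\Theta a'_\sigma)$.
- Exchange the values of $X$ on $D\setminus\{I=\sigma\}$ with its values on a subset of $\{I=\sigma\}\setminus D$ of the same probability. This is possible because $p_\sigma\ge\mathbb P(D)$. The new source variable has the same law as $X$ and equals $x_\sigma$ on $D$.

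One source anchor has been removed and one added. Off $D$, the target anchors indexed by $\mathcal J\cup\{j_1\}$ are unused, and on $D$ there are at most $|\mathcal J|+1$ new ones. Both configurations are therefore feasible.

Off $D$, the source variable changes only where $\hat A=a_2$, and the integral of that change is $\mathbb E[(X-x_\sigma)\mathbf 1_D]$. Put

$$
\Phi_\sigma(a)=2\langle x_\sigma,a\rangle-|a|^2+|Y+\Theta a|^2 .
$$

By (1), the change of gain is

$$
\Delta_\sigma=-\mathbb E[\ell\,\mathbf 1_{D^c}]+\mathbb E\Big[\big(2\langle X-x_\sigma,a_2\rangle+\Phi_\sigma(a'_\sigma)-G(X,A,B,Y)\big)\mathbf 1_D\Big].\tag{13}
$$

**Step 6: One competitor is strictly better.** Since $|\Theta\zeta|^2\ge u|\zeta|^2$,

$$
\frac{\Phi_1(a_1')+\Phi_2(a_2')}2=\Phi_1(a_1)-\langle\xi,a_1\rangle+\langle\xi,\zeta\rangle-|\zeta|^2+|\Theta\zeta|^2\ \ge\ \Phi_1(a_1)-\langle\xi,a_1\rangle+\frac{|\xi|^2}{4(1-u)} .
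$$

If $w_{1j}>0$, then (O2) on the event $\{I=1,J=j\}$ gives $G(x_1,a_1,b_j,y_j)\ge G(x_1,a_i,b_j,y_j)$ for every $i$. On $D$ we therefore have

$$
\begin{aligned}
\Phi_1(a_1)&=G(x_1,a_1,B,Y)+|\Theta(a_1-\bar a_J)|^2\\
&\ge G(x_1,A,B,Y)+u|a_1-\bar a_J|^2\\
&=G(X,A,B,Y)-2\langle X-x_1,A\rangle+u|a_1-\bar a_J|^2 .
\end{aligned}
$$

Insert these two bounds into (13), and use $\ell\ge0$ together with (12). We obtain

$$
\frac{\Delta_1+\Delta_2}{2\,\mathbb P(D)}\ge\frac{|\xi|^2}{4(1-u)}-\langle\xi,\alpha\rangle-8|\alpha|^2+\mathbb E\big[u|a_1-\bar a_J|^2-2\langle X-x_1,A-a_2\rangle\ \big|\ D\big].\tag{14}
$$

Write $A-a_2=(A-a_1)+\alpha$. Young's inequality and (9) give

$$
2\langle X-x_1,A-a_2\rangle\le\tfrac72|X-x_1|^2+\tfrac25|A-a_1|^2+|\alpha|^2\le\tfrac72t+\tfrac{59}{60}|A-a_1|^2+|\alpha|^2 .
$$

By (10), $\mathbb E_j|A-a_1|^2\le9t+|a_1-\bar a_j|^2$. Recall that $u\ge59/60$ and that $D$ is independent of $I$ given $J$. The conditional expectation in (14) is thus at least $-\frac{25}2t-|\alpha|^2$.

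Finally, (11) gives $9|\alpha|^2+\frac{25}2t\le54|\xi|^2$ and $\langle\xi,\alpha\rangle\le\sqrt6\,|\xi|^2$. Since $1-u\le0.004$,

$$
\frac{\Delta_1+\Delta_2}{2\,\mathbb P(D)}\ge\big(62.5-\sqrt6-54\big)|\xi|^2>0 .
$$

This contradicts optimality. Hence $t=0$, and (10) shows that $A$ is a function of $B$. $\square$

### A.7 Verification of Example E2 and proof of Proposition 4

*Nested configurations.* Suppose that $A$ is a function of $B$. Replacing $Y$ by $\mathbb E[Y\mid B]$ does not change the gain. Drop the last term in the second form of (1), and optimize the values of $A$. Since $X$ and $Y$ lie in orthogonal subspaces,

$$
\mathrm{gain}\le\mathbb E\big|\mathbb E[Y\mid B]\big|^2+\frac{\mathbb E\big|\mathbb E[X\mid A]\big|^2+u\,\mathbb E\big|\mathbb E[Y\mid A]\big|^2}{1-u}.
$$

For any event $D$ of positive probability,

$$
\frac{|\mathbb E[Y\mathbf 1_D]|^2}{\mathbb P(D)}=\sum_{n=1}^l\frac{\mathbb P(D\cap\{Y=e_n\})^2}{\mathbb P(D)}\le\min\{\mathbb P(D),1/l\}.
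$$

It follows that $\mathbb E|\mathbb E[Y\mid A]|^2\le2/l$. It also follows that $\mathbb E|\mathbb E[Y\mid B]|^2\le1-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the uniform vector of length $l$ and the vector $(q_j)$ padded with zeros.

Let the lighter source anchor have mass $\frac12-\delta$, where $\delta\in[0,\frac12]$. This mass is a sum of some of the $q_j$. Because $l$ is odd, every multiple of $1/l$ is at distance at least $1/(2l)$ from $\frac12$. Hence $\mathrm{TV}\ge(\frac1{2l}-\delta)_+$. Since $X$ is centered and $|X|^2=(1-u)/4$, we also have

$$
\mathbb E\big|\mathbb E[X\mid A]\big|^2\le\frac{1-u}4\cdot\frac{1-2\delta}{1+2\delta}.
$$

Therefore

$$
\mathrm{gain}\le1-\Big(\frac1{2l}-\delta\Big)_++\frac14\cdot\frac{1-2\delta}{1+2\delta}+\frac{2u}{(1-u)l}.
$$

The third term has derivative in $[-1,0)$ with respect to $\delta$, so the right side is largest at $\delta=1/(2l)$. This gives the first line of (3).

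*A configuration with one shared anchor.* Couple $(l-1)/2$ atoms of $Y$ to each value of $X$, and divide the remaining atom equally between the two values. Let $\bar Y=\mathbb E[Y\mid X]$, so that $|\bar Y|^2=(2l-1)/l^2$. Set

$$
A=\frac{X+\theta\bar Y}{1-u},\qquad B=Y+\theta\,\mathbb E[A\mid Y].
$$

By (1), the gain is

$$
1+\frac{\mathbb E|X+\theta\bar Y|^2}{1-u}-u\,\mathbb E\big|A-\mathbb E[A\mid Y]\big|^2
=\frac54+\frac{u(2l-1)}{(1-u)l^2}-\frac ul\cdot\frac{(1-u)/4+O(1/l)}{(1-u)^2},
$$

because only the shared atom contributes to the last expectation. This gives the second line of (3).

For large $l$, the second bound in (3) exceeds the first whenever $\frac{u}{4(1-u)}<\frac12$. This condition is $\theta^2<2/3$, or equivalently $\lambda<2+\sqrt6$. $\square$
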